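# Collaborative Low-Rank Recovery without Conditioning or Similarity Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative low-rank adaptation, $k$ users fit $d\times d$ adapters $U\Lambda_iV^\top$ with shared rank-$r$ factors and personal cores. Magakyan et al. (2026) analyse this model for Gaussian linear regression. Their guarantee needs nearly identical task subspaces. Its sample size exceeds the parameter count by polynomial factors in $r$, a condition number $\kappa$ and an alignment parameter $\gamma$. We give a polynomial-time method that, under a weaker similarity condition, uses
$$O\big(\min(\gamma^2,\sqrt k)\,dr+kr^2\big)$$
samples, plus polylogarithmically many validation samples per user. With $O(\sqrt k\,dr+kr^2)$ samples it needs no similarity or alignment condition. For task similarity $\xi$, the subspace error falls from $\kappa^2r\sqrt{1-\xi^2}$ to $\kappa\sqrt{r(1-\xi^2)}$, in a stronger norm. The method also tolerates label noise. For noise-tolerant estimation we prove a matching low-degree lower bound on the first term, although a variant with unlimited computation needs only $O(dr+kr^2)$ samples.

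## 1 Introduction

A user who fine-tunes a large model often has too little data to determine even a low-rank adapter. Users with related tasks can pool their data if their adapters share structure. CoLoRA (Magakyan et al., 2026) does this by giving every user the same two outer factors and a small personal core. The model has order $dr+kr^2$ parameters, so one hopes that $r^2+dr/k$ samples per user suffice.

The existing theory does not reach this level. Even for perfectly conditioned and aligned tasks, it loses a factor $r\min(r,k)$. It deteriorates with up to the eighth power of the condition number, and it gives nothing when the task matrices cancel on average. We therefore ask:

> *How many samples does efficient collaboration need, and which assumptions on the tasks does it require?*

**Main contributions.**

- We introduce CoRefine, whose sample size has the order of the parameter count when $\gamma=O(1)$, apart from validation samples. It never loses more than a factor $\sqrt k$, and it loses that factor only on the shared parameters (Theorem 1).
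- We remove the similarity assumption and reduce the error caused by dissimilar tasks by a factor $\kappa\sqrt r$. Both follow from an oracle inequality for arbitrary matrices (Theorem A.1).
- We show that the factor $\min(\gamma^2,\sqrt k)$ is the right one for noise-tolerant estimation in the low-degree model of computation (Theorem 4).

## 2 Preliminaries

### 2.1 The regression model

Fix $M_1,\dots,M_k\in\mathbb R^{d\times d}$ and $r\le d$. User $i$ observes independent samples $(G,y)$ with
$$y=\langle G,M_i\rangle+\sigma\epsilon,$$
where $\epsilon$ and the entries of $G$ are independent standard Gaussians. Magakyan et al. take $\sigma=0$.

For a tuple $Z=(Z_1,\dots,Z_k)$ of matrices or vectors, write
$$|Z|_p=\Big(\frac1k\sum_i\|Z_i\|_F^p\Big)^{1/p},\qquad |Z|_\infty=\max_i\|Z_i\|_F,\qquad \bar Z=\frac1k\sum_iZ_i .$$
For positive weights $\rho_i$, the tuples $\rho Z$ and $Z/\rho$ are formed user by user. The spectral and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$. The letters $c,C$ denote positive constants that may change from line to line.

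The CoLoRA model of rank $s$ is
$$\mathcal S_s=\{(U\Lambda_iV^\top)_{i\le k}:U,V\in\mathbb R^{d\times s},\ \Lambda_i\in\mathbb R^{s\times s}\},$$
and its unit ball is $\mathcal B_s=\{Z\in\mathcal S_s:|Z|_2\le1\}$. We have $\mathcal S_s+\mathcal S_{s'}\subseteq\mathcal S_{s+s'}$ and $\mathcal S_s/\rho=\mathcal S_s$.

### 2.2 Task similarity

For orthonormal $U,U'\in\mathbb R^{d\times r}$, let $\operatorname{dist}(U,U')$ and $\operatorname{dist}_F(U,U')$ be the spectral and Frobenius norms of $(I-UU^\top)U'$. Both are metrics on subspaces, and $\operatorname{dist}\le\operatorname{dist}_F$.

**Definition 1** (Magakyan et al., 2026). Suppose each $M_i$ has rank $r$, with orthonormal column and row bases $U_i,V_i$. The *task similarity* $\xi$ is the minimum of $\|U_i^\top U_j\|_F/\sqrt r$ and $\|V_i^\top V_j\|_F/\sqrt r$ over all $i,j$. The *condition number* and *alignment parameter* are
$$\kappa=\frac{\max_i\sigma_1(M_i)}{\min_i\sigma_r(M_i)},\qquad\gamma=\frac{\max_i\sigma_1(M_i)}{\sigma_r(\bar M)}\in[1,\infty].$$

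Put $\beta=\sqrt{r(1-\xi^2)}$, so that $\operatorname{dist}_F(U_i,U_j)\le\beta$ and $\operatorname{dist}_F(V_i,V_j)\le\beta$. *Reference subspaces* are any $U^*,V^*$ with $\operatorname{dist}(U^*,U_i)\le\beta$ and $\operatorname{dist}(V^*,V_i)\le\beta$ for all $i$.

## 3 Collaborative Refinement

Our method rests on two observations.

**A coarse estimator can be iterated.** The difference between two members of $\mathcal S_r$ lies in $\mathcal S_{2r}$. It is therefore enough to estimate elements of $\mathcal S_{2r}$ to a small constant relative error, add the estimate to the current fit, and truncate. If the coarse guarantee is uniform, every round can use the same data. No smallest singular value enters this argument.

**Residuals can be normalized user by user.** Pooling is useless when the remaining error is concentrated on a few users. Dividing each residual by its size prevents this and preserves membership in $\mathcal S_{2r}$. Some users may get worse in a round, but the geometric mean of the errors contracts.

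**Related work.** The closest result is the main theorem of Magakyan et al. (2026) on their algorithm CoAltMin. We use their model, their spectral initialization and their division into large and small batches. Wang et al. (2025) study matrix regression with exactly shared subspaces. They prove local convergence of scaled gradient descent and noise rates that decay with the sample size, which we do not pursue. Agterberg (2026) obtains statistical and computational limits for a common subspace of fully observed noisy symmetric matrices.

**Matrix sensing.** For one user, $O(dr)$ samples suffice by convex optimization (Candès & Plan, 2011). Nonconvex methods also attain linear dependence on $r$ (Stöger & Zhu, 2024; Wu et al., 2026). Applied to each user separately, these results need order $kdr$ samples in total.

**Linear representation learning.** Results on a shared subspace of regression vectors (Collins et al., 2021; Ding et al., 2026; Cai et al., 2026) apply here after vectorization. The ambient dimension is then $d^2$.

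**Techniques we build on.** Alternating two approximate projections follows Hegde et al. (2015) and tensor hard thresholding (Rauhut et al., 2017). Our tangent step is a constrained form of Riemannian Gauss–Newton (Luo & Zhang, 2024). The weights are in the spirit of iteratively reweighted least squares. Our semidefinite set combines the realignment criterion (Chen & Wu, 2003) with the Cauchy–Schwarz argument used in sum-of-squares tensor algorithms (Hopkins et al., 2015; Barak & Moitra, 2016). The lower bound uses the low-degree likelihood ratio (Kunisky et al., 2019), applied to related regression problems by Luo & Zhang (2024) and Arpino & Venkataramanan (2023).

## 4 Theoretical Analysis

### 4.1 Our approach: CoRefine

**Data splitting.** Each user has one large batch $(G^i_j,y^i_j)_{j\le N}$, reused in every round. Each also has $T+1$ small batches of size $n$, used only to measure errors. Let $\mu_N\ge\sqrt{N/2}$ be the expected norm of a standard Gaussian vector in $\mathbb R^N$, and set
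$$\mathcal A_iZ_i=\mu_N^{-1}(\langle G^i_j,Z_i\rangle)_{j\le N},\qquad y_i=\mu_N^{-1}(y^i_j)_{j\le N},\qquad\mathcal AZ=(\mathcal A_iZ_i)_{i\le k}.$$

Fix $\alpha\in(0,1/2]$. Let $\delta=c\alpha$ for a small absolute constant $c$, and let $a=\delta/10$. Corrections are sought in the convex symmetric set
$$\mathcal F=\{Z'+Z'':|Z'|_\infty\le1/2,\ |Z''|_2\le\delta\}\subseteq\{Z:|Z|_2\le1\}.$$
A *mode* specifies a search set $\mathcal K$ and a truncation map $\Pi$.

**Global mode.** For $W\in\mathbb R^{d^2\times d^2}$, define the realignment $\mathcal R(W)_{(p,p'),(q,q')}=W_{(p,q),(p',q')}$. Let $\mathcal C_s$ consist of the tuples with $|Z|_2\le1$ for which there are a symmetric $W$ and scalars $\omega_i$ satisfying
$$\begin{pmatrix}\omega_i&\operatorname{vec}(Z_i)^\top\\ \operatorname{vec}(Z_i)&W\end{pmatrix}\succeq0\ \ \forall i,\qquad\sum_i\omega_i\le k,\qquad\operatorname{tr}W\le s^2,\qquad\|\mathcal R(W)\|_*\le s .$$
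This set is convex, symmetric and semidefinite representable. It contains $\mathcal B_s$. Indeed, suppose $Z_i=PZ_iQ$ for orthogonal projectors of rank at most $s$. Take $W$ to be the projector $Z\mapsto PZQ$ and $\omega_i=\|Z_i\|_F^2$. Then $\mathcal R(W)=\operatorname{vec}(P)\operatorname{vec}(Q)^\top$, and all constraints hold.

The global mode uses $\mathcal K=\mathcal C_{2r}$ and $\Pi(Y)=(PY_iQ)_i$. Here $P$ and $Q$ project onto the top $r$ eigenvectors of $\sum_iY_iY_i^\top$ and $\sum_iY_i^\top Y_i$.

**Local mode.** Let $U_0,V_0$ be the top $r$ singular vectors of $\widetilde M=(kN)^{-1}\sum_{i,j}y^i_jG^i_j$. Complete them to orthonormal bases, and write matrices in the resulting $2\times2$ block form. Let $\mathcal L\subseteq\mathcal S_r$ be the set of tuples
$$X_i=\begin{pmatrix}\Lambda_i&\Lambda_iB^\top\\A\Lambda_i&A\Lambda_iB^\top\end{pmatrix},\qquad\|A\|_2,\|B\|_2\le a.\tag{1}$$
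For $X\in\mathcal L$, define the linear space
$$\mathcal T(X)=\left\{\begin{pmatrix}\dot\Lambda_i&\Lambda_i\dot B^\top\\ \dot A\Lambda_i&0\end{pmatrix}_{i\le k}:\ \dot A,\dot B,\dot\Lambda_i\text{ arbitrary}\right\}\subseteq\mathcal S_{2r}.$$
The local mode uses $\mathcal K=\mathcal T(X)/\rho$, for the current iterate $X$ and weights $\rho$. Its truncation $\Pi(Y)$ is the tuple (1) with $\Lambda_i=Y_i^{11}$, where $A$ and $B$ minimize $|Y^{21}-AY^{11}|_2$ and $|Y^{12}-Y^{11}B^\top|_2$ subject to $\|A\|_2,\|B\|_2\le a$.

**Exhaustive mode.** This mode uses $\mathcal K=\mathcal S_{2r}$ and the global truncation. It is not efficient and serves as a statistical benchmark.

> **Algorithm 1** (one mode). Set $X^0=0$. For $t=0,\dots,T$:
>
> 1. User $i$ computes $\hat R_{i,t}$, the root-mean-square prediction error of $X^t_i$ on small batch $t$. Let $q_t$ be the $\lceil\alpha k\rceil$-th largest of these numbers.
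> 2. Stop if $t=T$ or $q_t\le e^{-T}(k^{-1}\sum_i\hat R_{i,0}^2)^{1/2}$.
> 3. Set $\tau_t=\frac14\min_{s\le t}q_s$ and $\rho_i=8\max(\hat R_{i,t},\tau_t)$.
> 4. Let $\hat Z$ minimize $|\mathcal AZ-(y-\mathcal AX^t)/\rho|_1$ over $Z\in\mathcal F\cap\mathcal K$.
> 5. Set $X^{t+1}=\rho\,\Pi(X^t/\rho+\hat Z)$.
>
> Return the iterate with the smallest $q_t$.

**CoRefine** runs the global and local modes and keeps the output with the smaller $q_t$. We write it as $\hat X_i=\hat U\Lambda_i\hat V^\top$ with orthonormal $\hat U,\hat V\in\mathbb R^{d\times r}$. Every step is a spectral decomposition or a convex program, and the convex programs need only additive accuracy $\delta$. CoRefine therefore runs in polynomial time in real arithmetic. Given its batches, it uses no knowledge of $\kappa,\gamma,\xi$ or $\sigma$.

### 4.2 Theoretical results

**Theorem 1.** *Let $\sigma=0$ and let every $M_i$ have rank $r$. Put*
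$$\Gamma=\begin{cases}\min(\gamma^2,\sqrt k)&\text{if }1-\xi^2\le c/(r\gamma^2),\\ \sqrt k&\text{otherwise.}\end{cases}$$
*For $\varepsilon,\eta\in(0,1/2)$, suppose that*
$$N\ge C\Big(r^2+\frac{\Gamma dr}{k}\Big),\qquad T\ge C\log\frac{\kappa r}{\varepsilon},\qquad n\ge C\log\frac{kT}{\eta}.$$
*With probability at least $1-\eta-5e^{-d}$, CoRefine with $\alpha=1/2$ satisfies, for every $i$,*
$$\operatorname{dist}_F(\hat U,U_i),\ \operatorname{dist}_F(\hat V,V_i)\le\varepsilon+C\kappa\sqrt{r(1-\xi^2)}.$$
*The same bound holds for $\operatorname{dist}(\hat U,U^*)$ and $\operatorname{dist}(\hat V,V^*)$. All constants are absolute.*

*Proof.* See Appendix A.3.

The table compares this with the main theorem of Magakyan et al. Here $\bar\kappa=\max(\kappa,\gamma)$. Constants are omitted, as are logarithmic factors in their batch sizes.

| | CoAltMin | CoRefine |
|---|---|---|
| Large batches, $kN$ | $\bar\kappa^4\min(\bar\kappa^4r^2,rk)(dr+kr^2)$ | $\min(\gamma^2,\sqrt k)\,dr+kr^2$ |
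| Small batch, $n$ | $\kappa^4r^3$ | $\log(kT/\eta)$ |
| Rounds, $T$ | $\log(1/\varepsilon)$ | $\log(\kappa r/\varepsilon)$ |
| Allowed $1-\xi^2$ | $1/\big(\kappa^2\bar\kappa^2r(1+rd/N)\big)$ | $1/(r\gamma^2)$; unrestricted if $\Gamma=\sqrt k$ |
| Error beyond $\varepsilon$ | $\kappa^2r\sqrt{1-\xi^2}$, spectral | $\kappa\sqrt{r(1-\xi^2)}$, Frobenius |

An error of order $\kappa\beta$ occurs even for the exact population minimizer of the CoLoRA objective. To see this, take orthonormal $u_1,u_2,w$ and $v_1,v_2$, numbers $K\ge2$ and $0<h\le1/K$, and the two tasks
$$M_\pm=\big(u_1\pm(hw+u_2/K)\big)v_1^\top+u_2v_2^\top/K .$$
Then $\kappa\asymp K$ and $\beta\asymp h$. The best shared column space is spanned by $u_1$ and the top eigenvector of $\left(\begin{smallmatrix}2&Kh\\Kh&K^2h^2\end{smallmatrix}\right)$ in the $(u_2,w)$ plane. It makes an angle of order $Kh$ with $u_2$, which lies in both task subspaces.

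The next result recovers every task matrix. For identical subspaces, it also removes $\varepsilon$ from the sample size.

**Corollary 2.** *In Theorem 1, assume also $N\ge C\log(k/\eta)$. Let each user fit $\hat\Lambda_i$ by least squares on $C(r^2+\log(k/\eta))$ fresh samples, with $\hat U,\hat V$ fixed. With probability at least $1-2\eta-5e^{-d}$:*

*(a) For every $i$,* $\ \|\hat U\hat\Lambda_i\hat V^\top-M_i\|_F\le C\|M_i\|_2(\varepsilon+\kappa\beta)$.

*(b) If $\xi=1$ and $\varepsilon=c/(\kappa d^2k^{3/2})$, Gauss–Newton iterations on the large batches, started from this estimate, converge quadratically to $M$.*

*Proof.* See Appendix A.4.

### 4.3 A mixed-norm restricted isometry property

When $N$ is much smaller than $dr$, no single $\mathcal A_i$ is a restricted isometry. Magakyan et al. handle this by averaging squared norms over users. We average unsquared norms, in the spirit of the $\ell_2/\ell_1$ isometry of Chen et al. (2015). This avoids logarithmic factors and extends to the convex set $\mathcal C_s$.

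**Definition 2 (MRIP).** The map $\mathcal A$ has the *$\delta$-MRIP* on a set $\mathcal E$ if $\big||\mathcal AZ|_1-|Z|_1\big|\le\delta$ for all $Z\in\mathcal E$.

**Proposition 3.** *Each of the following holds with probability at least $1-2e^{-c\delta^2kN}$.*

*(a) If $kN\ge C\delta^{-2}(ds+ks^2)$, then $\mathcal A$ has the $\delta$-MRIP on $\mathcal B_s$.*

*(b) If $kN\ge C\delta^{-2}(\sqrt k\,ds+ks^2)$, then $\mathcal A$ has the $\delta$-MRIP on $\mathcal C_s$.*

*Proof.* See Appendix B.

### 4.4 A matching low-degree lower bound

Fix $\zeta\in(0,1]$ and set $\sigma^2=\zeta r$. Let $g=1$ or $1\le g\le\sqrt k/4$. A *spike* is a tuple $\Theta=(s_iuv^\top)_i$, where $u,v$ are independent uniform unit vectors. The signs $s_i$ are drawn independently with mean $1/g$ and then conditioned on $\bar s\ge1/(2g)$.

The *hard ensemble* is a sum of $r$ independent spikes, so that $M_i=U\operatorname{diag}(s_{i1},\dots,s_{ir})V^\top$. If $d\ge Cr$, standard singular value bounds give, with probability at least $0.99$,
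$$\text{all singular values of }U\text{ and }V\text{ lie in }[0.9,1.1].\tag{2}$$
On this event $\xi=1$, $\kappa\le3/2$ and $\gamma\le3g$.

Call an estimator *accurate* if, with probability at least $0.99$ on this ensemble, $\|\hat X_i-M_i\|_F^2\le10^{-4}r$ for all but $10^{-4}k$ users. For small constant $\zeta$ and $d\ge Cr$, Theorem A.1 shows that CoRefine is accurate with $O(\min(g^2,\sqrt k)\,dr+kr^2+k\log k)$ samples. The exhaustive mode is accurate with $O(dr+kr^2+k\log k)$ samples.

Let $\mathbb P_N$ be the law of $N$ samples per user from one random spike, with noise level $\sigma$. Let $\mathbb Q_N$ be the law under which the labels are independent $\mathcal N(0,1+\sigma^2)$ variables, independent of the designs.

**Theorem 4.** *(a) If*
$$\vartheta:=\frac{kN/g^2+N\sqrt{kD}+D}{\zeta dr}\le c,$$
*then every polynomial $f$ of degree at most $D$ in the data satisfies*
$$|\mathbb E_{\mathbb P_N}f-\mathbb E_{\mathbb Q_N}f|\le C\vartheta\sqrt{\operatorname{Var}_{\mathbb Q_N}f}.$$

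*(b) Let $d\ge Cr$ and $kN\ge Cr^2$. An accurate estimator using $N$ samples per user yields, with polynomial overhead, a test of $\mathbb P_{2N}$ against $\mathbb Q_{2N}$ whose two error probabilities sum to at most $0.1$.*

*Proof.* See Appendix C.

Thus, for $D\ll dr$, an accurate estimator with $kN\ll dr\min(g^2,\sqrt{k/D})$ would solve a testing problem in which degree-$D$ polynomials have vanishing advantage. For polylogarithmic $D$, this matches the first term of our upper bound in $d$, $r$, $k$ and $\gamma$, up to logarithms. The term $kr^2$ is the number of personal parameters.

## 5 Discussion

The condition number affects our sample size only through an additive logarithmic term, and similarity is not needed for the method to work. Poor alignment has a cost of at most $\sqrt k$ on the shared parameters, and that cost disappears with unlimited computation.

Three limitations remain. First, our guarantees concern CoRefine, and we do not know whether CoAltMin attains them. Second, the global mode solves a semidefinite program with a $d^2\times d^2$ variable, so it is not practical at the scale of language models. Third, Theorem 4 uses a small constant relative noise level, and low-degree bounds are only evidence of hardness for general algorithms. Their predictions are known to fail for some problems (Jia & Vijayaraghavan, 2026).

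## Appendix A. Upper bounds

### A.1 Main theorem

Here the matrices $M_i$ are arbitrary and $\sigma\ge0$. Fix any deterministic $L\in\mathcal S_r$, for instance the best approximation to $M$. Define
$$b^2=|M-L|_2^2+\sigma^2,\qquad\gamma_F^2=\frac{|M|_\infty^2+\sigma^2}{r\,\sigma_r(\bar M)^2}\ge1 .$$

**Theorem A.1.** *There are constants $c_\alpha,C_\alpha$ depending only on $\alpha$ with the following property. Let $T\ge1$, $\eta\in(0,1/2)$ and $n\ge C_\alpha\log(kT/\eta)$. Run Algorithm 1 in one of these settings:*

1. *global mode, with $kN\ge C_\alpha(\sqrt k\,dr+kr^2)$;*
2. *local mode, with $kN\ge C_\alpha(\gamma_F^2dr+kr^2)$ and $\|\bar M-\bar L\|_2\le c_\alpha\sigma_r(\bar M)$;*
3. *exhaustive mode, with $kN\ge C_\alpha(dr+kr^2)$.*

*With probability at least $1-\eta-5e^{-d}$, the output $\hat X\in\mathcal S_r$ satisfies*
$$\|\hat X_i-M_i\|_F\le C_\alpha\big(b+e^{-\alpha T/2}|M|_2\big)\tag{3}$$
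*for more than $(1-\alpha)k$ users. CoRefine has the same guarantee whenever the hypotheses of 1 or 2 hold.*

### A.2 Proof of Theorem A.1

Let $R_{i,t}=(\|X_i^t-M_i\|_F^2+\sigma^2)^{1/2}$. We first isolate three events.

**(E1)** *$\mathcal A$ has the $\delta$-MRIP on $\mathcal C_{2r}$ in setting 1, and on $\mathcal B_{4r}$ in settings 2 and 3.* By Proposition 3, this fails with probability at most $2e^{-d}$.

**(E2)** *$|y-\mathcal AL|_1\le2b$.* We have $y_i-\mathcal A_iL_i=b_ig_i/\mu_N$, where $b_i^2=\|M_i-L_i\|_F^2+\sigma^2$ and the $g_i$ are independent standard Gaussian vectors. So $|y-\mathcal AL|_1$ has mean at most $b$ and Lipschitz constant at most $b\sqrt{2/(kN)}$. The event fails with probability at most $e^{-kN/4}\le e^{-d}$.

**(E3)** *$R_{i,t}/2\le\hat R_{i,t}\le2R_{i,t}$ for all $i,t$, in every mode that is run.* Small batch $t$ is independent of $X^t$. Conditionally on $X^t$, the variable $\hat R_{i,t}^2$ therefore has law $R_{i,t}^2\chi^2_n/n$. A union bound gives failure probability at most $\eta$.

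#### A.2.1 Initialization

**Lemma A.2.** *In setting 2, $L\in\mathcal L$ with probability at least $1-2e^{-d}$.*

*Proof.* For unit $u,v$, the quantity $u^\top(\widetilde M-\bar M)v$ is an average of $kN$ independent centered variables. Each has subexponential norm at most $C(|M|_\infty^2+\sigma^2)^{1/2}$. Bernstein's inequality and $1/4$-nets of the two spheres give, with the stated probability,
$$\|\widetilde M-\bar M\|_2\le C\gamma_F\sqrt{dr/(kN)}\;\sigma_r(\bar M).$$
Take $c_\alpha=a/16$ and $C_\alpha$ large. Then $\|\widetilde M-\bar L\|_2\le a\sigma_r(\bar M)/8$ and $\sigma_r(\bar L)\ge\sigma_r(\bar M)/2$.

In particular $\bar L$ has rank $r$, so its column space contains that of every $L_i$. Let $\theta$ be the largest principal angle between this space and $U_0$. Then
$$\sigma_r(\bar L)\sin\theta\le\|(I-U_0U_0^\top)\bar L\|_2\le\sigma_{r+1}(\widetilde M)+\|\widetilde M-\bar L\|_2\le2\|\widetilde M-\bar L\|_2 .$$
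Hence $\sin\theta\le a/2$ and $\tan\theta\le a$. The column space is therefore the graph over $U_0$ of a matrix $A^*$ with $\|A^*\|_2\le a$. The same argument applies to the row space. ∎

The rest of the proof is deterministic. We assume (E1)–(E3) and, in setting 2, that $L\in\mathcal L$.

#### A.2.2 Analysis of the truncation

Let $X,L\in\mathcal L$ have parameters $(A,B,\Lambda_i)$ and $(A^*,B^*,\Lambda_i^*)$, and put $\Delta=L_i-X_i$. Expanding (1) gives
$$\begin{aligned}\Delta^{21}&=(A^*-A)\Lambda_i+A^*\Delta^{11},\\ \Delta^{12}&=\Lambda_i(B^*-B)^\top+\Delta^{11}B^{*\top},\\ \Delta^{22}&=A^*\Delta^{12}+\Delta^{21}B^\top-A^*\Delta^{11}B^\top .\end{aligned}\tag{4}$$

**Lemma A.3.** *Let $L'\in\mathcal S_r$, with $L'\in\mathcal L$ in the local mode. Then $|\Pi(Y)-L'|_2\le8|Y-L'|_2+3\delta$ for every $Y$.*

*Proof.* Put $h=|Y-L'|_2$. For the global truncation, optimality of $P$ and $Q$ gives $|Y-PY|_2\le h$ and $|Y-YQ|_2\le h$. So $|Y-PYQ|_2\le2h$, and the error is at most $3h$.

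For the local truncation, the parameter $A^*$ of $L'$ is feasible and $|Y^{21}-A^*Y^{11}|_2\le2h$. Allowing for the optimization tolerance, the $(2,1)$ block of $\Pi(Y)-L'$ has norm at most $3h+\delta$. The same holds for the $(1,2)$ block, and the $(1,1)$ block has norm at most $h$. By the last line of (4) and $a\le1/20$, the $(2,2)$ block has norm at most $h+\delta$. Sum the four bounds. ∎

#### A.2.3 Analysis of one round

**Lemma A.4.** *If $b\le\delta\tau_t$, then $|(X^{t+1}-M)/\rho|_2\le36\sqrt\delta$.*

*Proof.* Write $X=X^t$. By (E3), $\rho_i\ge4R_{i,t}$, and by definition $\rho_i\ge8\tau_t$. Together with (E2), this gives
$$|(M-X)/\rho|_\infty\le\tfrac14,\qquad|(M-L)/\rho|_2\le\tfrac\delta8,\qquad|(y-\mathcal AL)/\rho|_1\le\tfrac\delta4.\tag{5}$$
The ideal correction $Z^*=(L-X)/\rho$ thus lies in $\mathcal S_{2r}$ and has $|Z^*|_2\le1/2$.

*A feasible comparator.* We find $Z^\circ\in\mathcal K\cap\mathcal S_{2r}$ with $|Z^\circ-Z^*|_2\le\delta/4$. In settings 1 and 3, take $Z^\circ=Z^*$. In setting 2, take the element of $\mathcal T(X)/\rho$ with $\dot A=A^*-A$, $\dot B=B^*-B$ and $\dot\Lambda_i=\Lambda_i^*-\Lambda_i$. By (4), $\|Z_i^\circ-Z_i^*\|_F\le5a\|Z_i^*\|_F$, which gives the claim. In every setting, (5) shows that $Z^\circ\in\mathcal F$.

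*Error of the minimizer.* Either $Z^\circ=Z^*$, or (E1) applies to a multiple of $Z^\circ-Z^*\in\mathcal S_{4r}$. In both cases $|\mathcal A(Z^\circ-Z^*)|_1\le(1+\delta)\delta/4$. Since
$$(y-\mathcal AX)/\rho=\mathcal AZ^*+(y-\mathcal AL)/\rho,$$
the objective in step 4 is at most $\delta$ at $Z^\circ$, and hence at most $2\delta$ at $\hat Z$. So $E=(\hat Z-Z^\circ)/2$ satisfies $|\mathcal AE|_1\le3\delta/2$.

By convexity and symmetry, $E\in\mathcal F$. Moreover $E\in\mathcal C_{2r}$ in setting 1, and $E\in\mathcal B_{4r}$ otherwise. Thus (E1) gives $|E|_1\le5\delta/2$. Write $E=E'+E''$ as in the definition of $\mathcal F$. Then
$$|E|_2^2\le|E|_1|E'|_\infty+|E|_2|E''|_2\le\tfrac54\delta+\delta=\tfrac94\delta .$$
Consequently $|\hat Z-Z^*|_2\le3\sqrt\delta+\delta/4\le4\sqrt\delta$.

*Truncation.* Apply Lemma A.3 with $Y=X/\rho+\hat Z$ and $L'=L/\rho$, noting that $Y-L'=\hat Z-Z^*$. This gives $|(X^{t+1}-L)/\rho|_2\le32\sqrt\delta+3\delta$. The middle bound in (5) finishes the proof. ∎

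#### A.2.4 Contraction of the geometric mean

Let $\nu^2=|M|_2^2+\sigma^2=k^{-1}\sum_iR_{i,0}^2$, and let $q$ be the smallest $q_t$ observed. By (E3), more than $(1-\alpha)k$ users have error at most $2q$ in the returned iterate. Since $\nu\le|M|_2+b$, it suffices to prove
$$q\le C_\alpha(b+e^{-\alpha T/2}\nu).$$
Running a second mode can only decrease $q$, so this also proves the claim for CoRefine.

If the algorithm stops before round $T$, then $q\le2e^{-T}\nu$. Otherwise $q=4\tau_T$, and we are done if $\tau_T\le b/\delta$. As $\tau_t$ is nonincreasing, we may assume that $b<\delta\tau_t$ in every round.

Define
$$m_{i,t}=\max(R_{i,t},\tau_t),\qquad\Psi_t=\frac1k\sum_i\log m_{i,t}.$$
Fix $t<T$ and set $x_i=R_{i,t+1}/m_{i,t}$. We have $\rho_i\le16m_{i,t}$ and $\sigma\le\delta\tau_t$. So Lemma A.4 gives $k^{-1}\sum_ix_i^2\le C_1\delta$ for an absolute constant $C_1$. Also
$$m_{i,t+1}/m_{i,t}\le\max(x_i,\ \tau_t/m_{i,t}).$$

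The ratio $\tau_t/m_{i,t}$ is always at most $1$. At least $\alpha k$ users have $\hat R_{i,t}\ge q_t\ge4\tau_t$, and for them the ratio is at most $1/2$. Now use
$$\log\max(x,1)\le x^2/2,\qquad\log\max(x,\tfrac12)\le-\log2+2x^2 .$$
With $\delta=c\alpha$ and $c$ small enough, we obtain
$$\Psi_{t+1}-\Psi_t\le-\alpha\log2+2C_1\delta\le-\alpha/2 .$$

At $t=0$, at least $\alpha k$ users have $R_{i,0}\ge2\tau_0$, so $4\alpha\tau_0^2\le\nu^2$. Jensen's inequality then gives $e^{2\Psi_0}\le\nu^2+\tau_0^2\le2\nu^2/\alpha$. Therefore
$$\tau_T\le e^{\Psi_T}\le\sqrt{2/\alpha}\;e^{-\alpha T/2}\nu .$$
This proves Theorem A.1. ∎

### A.3 Proof of Theorem 1

For orthonormal $U,V\in\mathbb R^{d\times r}$, the triangle inequality gives
$$\|M_i-UU^\top M_iVV^\top\|_F\le\|M_i\|_2\big(\operatorname{dist}_F(U,U_i)+\operatorname{dist}_F(V,V_i)\big).\tag{6}$$
Let $\bar\sigma=\max_i\|M_i\|_2$ and take $L_i=U_1U_1^\top M_iV_1V_1^\top$. By (6), $b\le2\beta\bar\sigma$ and $\|\bar M-\bar L\|_2\le2\beta\bar\sigma$. Also $|M|_\infty\le\sqrt r\,\bar\sigma$, so $\gamma_F\le\gamma$.

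If $\Gamma=\sqrt k$, setting 1 of Theorem A.1 applies. Otherwise $\Gamma=\gamma^2$ and $\beta\gamma\le\sqrt c$. Since $\bar\sigma=\gamma\sigma_r(\bar M)$, setting 2 then applies. In either case (3) holds for some user $j$, and
$$\sigma_r(M_j)\operatorname{dist}_F(\hat U,U_j)\le\|(I-\hat U\hat U^\top)M_j\|_F\le\|\hat X_j-M_j\|_F\le C\bar\sigma\big(\beta+\sqrt r\,e^{-T/4}\big).$$
By the choice of $T$, $\operatorname{dist}_F(\hat U,U_j)\le\varepsilon+C\kappa\beta$. Passing from $U_j$ to any $U_i$, or to $U^*$ in the spectral distance, adds at most $\beta$. The same argument applies to $\hat V$. ∎

### A.4 Proof of Corollary 2

**(a)** Let $n'$ be the size of the fresh batch, and let $E_i=M_i-\hat U\hat U^\top M_i\hat V\hat V^\top$. The least-squares design is a standard Gaussian $n'\times r^2$ matrix. With probability at least $1-\eta/2$, for every user its smallest singular value is at least $\sqrt{n'}/2$ and the vector $(\langle G_j,E_i\rangle)_j$ has norm at most $2\sqrt{n'}\|E_i\|_F$. Hence $\|\hat\Lambda_i-\hat U^\top M_i\hat V\|_F\le4\|E_i\|_F$. Now apply (6) and Theorem 1.

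**(b)** Rescale so that $\bar\sigma=1$. With probability at least $1-\eta/2$, every user satisfies $\|\mathcal A_i\|_2\le Cd$ and
$$\|\mathcal A_i(U_1\Lambda V_1^\top)\|\ge\|\Lambda\|_F/2\quad\text{for all }\Lambda.$$

Use the parametrization (1) in bases extending $\hat U,\hat V$, without the norm constraints. Write $\theta=(A,B,\Lambda_1,\dots,\Lambda_k)$ with the Euclidean norm, and let $\theta^*$ represent $M$. By (a) and Theorem 1, the starting point $(0,0,\hat\Lambda_1,\dots,\hat\Lambda_k)$ is within $C\sqrt k\,\varepsilon$ of $\theta^*$.

Let $F(\theta)=\mathcal AX(\theta)-y$, and let $J(\theta)$ be its Jacobian. Then $F(\theta^*)=0$, and $J$ is Lipschitz with constant $\ell=Cd\sqrt k$ on the unit ball around $\theta^*$.

A direction $\dot\theta$ at $\theta^*$ produces a tuple $\dot X\in\mathcal S_{2r}$ with $\dot X_i^{21}-A^*\dot X_i^{11}=\dot A\Lambda_i^*$, and similarly for $\dot B$. Since $\sigma_r(\Lambda_i^*)\ge1/(2\kappa)$,
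$$\|\dot A\|_F+\|\dot B\|_F\le C\kappa\|\dot X_i\|_F\quad\text{for every }i.$$
Some $i$ has $\|\mathcal A_i\dot X_i\|\ge\|\dot X_i\|_F/2$. This is trivial if a block vanishes, and otherwise follows from (E1) applied to $(\dot X_i/\|\dot X_i\|_F)_i\in\mathcal B_{2r}$. Hence $\|\dot A\|_F+\|\dot B\|_F\le C\kappa\|J(\theta^*)\dot\theta\|$.

For every $i$, the two bounds on $\mathcal A_i$ give
$$\|\dot\Lambda_i\|_F\le2\|\mathcal A_i\dot X_i\|+Cd(\|\dot A\|_F+\|\dot B\|_F).$$
Therefore $\sigma_{\min}(J(\theta^*))\ge\mu:=c/(\kappa d\sqrt k)$.

If $\|\theta-\theta^*\|\le\mu/(2\ell)$, then $\sigma_{\min}(J(\theta))\ge\mu/2$. By Taylor's theorem, the update $\theta^+=\theta-J(\theta)^\dagger F(\theta)$ then satisfies
$$\|\theta^+-\theta^*\|\le(\ell/\mu)\|\theta-\theta^*\|^2 .$$
Our choice of $\varepsilon$ puts the starting point in this neighbourhood. ∎

## Appendix B. Proof of Proposition 3

Let $H_1,\dots,H_k$ be independent standard Gaussian $d\times d$ matrices. The Gaussian width of a set of tuples is $w(\mathcal E)=\mathbb E\sup_{Z\in\mathcal E}\sum_i\langle H_i,Z_i\rangle$.

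### B.1 Reduction to Gaussian width

We use two known results.

- *Schechtman's lemma* (Schechtman, 2006; Vershynin, 2018, §11.1). For a standard Gaussian matrix $G$, the process $x\mapsto\|Gx\|-\mathbb E\|Gx\|$ has increments of subgaussian norm at most $C\|x-x'\|$.
- *Talagrand's comparison inequality* (Vershynin, 2018, §8.6). Suppose a process $f$ on a Euclidean set $\mathcal E\ni0$ has $f(0)=0$ and increments of subgaussian norm at most $K\|x-x'\|$. Then $\sup_{\mathcal E}|f|\le CK(w(\mathcal E)+u\sup_{\mathcal E}\|x\|)$ with probability at least $1-2e^{-u^2}$.

The summands of $f(Z)=\sum_i(\|\mathcal A_iZ_i\|-\|Z_i\|_F)$ are independent and centered. By the first result, $f$ has subgaussian increments with $K=C/\sqrt N$ in the norm $(\sum_i\|Z_i\|_F^2)^{1/2}$. Both $\mathcal B_s$ and $\mathcal C_s$ have radius at most $\sqrt k$ in this norm. The second result with $u=c\delta\sqrt{kN}$ gives
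$$\sup_{Z\in\mathcal E}\big||\mathcal AZ|_1-|Z|_1\big|\le\frac{Cw(\mathcal E)}{k\sqrt N}+\frac\delta2 .$$
It remains to show that
$$w(\mathcal B_s)^2\le Ck(ds+ks^2),\qquad w(\mathcal C_s)^2\le Ck(\sqrt k\,ds+ks^2).\tag{7}$$

### B.2 The width of $\mathcal B_s$

We may assume $s\le d$. By Cauchy–Schwarz,
$$w(\mathcal B_s)\le\sqrt k\;\mathbb E\sup_{\|U\|_2,\|V\|_2\le1}\Big(\sum_i\|U^\top H_iV\|_F^2\Big)^{1/2},$$
where $U,V\in\mathbb R^{d\times s}$. The expression under the supremum is a seminorm in each of $U$ and $V$. The supremum is therefore at most twice the maximum over spectral-norm $1/4$-nets, each of size at most $9^{ds}$.

For fixed $U,V$, the expression has mean at most $s\sqrt k$ and is $1$-Lipschitz in $(H_i)$. Its expected maximum over the nets is at most $s\sqrt k+C\sqrt{ds}$. This proves the first bound in (7).

### B.3 The width of $\mathcal C_s$

Let $Z\in\mathcal C_s$ have witnesses $W$ and $\omega_i$, and put $h_i=\operatorname{vec}(H_i)$. Positive semidefiniteness gives $\langle H_i,Z_i\rangle^2\le\omega_i\,h_i^\top Wh_i$. Realignment preserves inner products and maps $h_ih_i^\top$ to $H_i\otimes H_i$. Hence
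$$\Big(\sum_i\langle H_i,Z_i\rangle\Big)^2\le k\sum_ih_i^\top Wh_i=k\big(k\operatorname{tr}W+\langle\mathcal R(W),\Xi\rangle\big)\le k\big(ks^2+s\|\Xi\|_2\big),$$
where $\Xi=\sum_i(H_i\otimes H_i-\mathbb E\,H_i\otimes H_i)$. The second bound in (7) follows from $\mathbb E\|\Xi\|_2\le Cd\sqrt k$. This estimate is known (Haagerup & Thorbjørnsen, 1999; Pisier, 2012), and we include a short proof.

Let $H_i'$ be independent copies. Write $H_i=(F_i+F_i')/\sqrt2$ and $H_i'=(F_i-F_i')/\sqrt2$, with $F_i,F_i'$ independent standard Gaussian matrices. Then
$$H_i\otimes H_i-H_i'\otimes H_i'=F_i\otimes F_i'+F_i'\otimes F_i .$$
By Jensen's inequality, $\mathbb E\|\Xi\|_2\le2\,\mathbb E\|\Xi'\|_2$, where $\Xi'=\sum_iF_i\otimes F_i'$.

For $\mathbf i\in[k]^{2p}$, let $m(\mathbf i)=\mathbb E\operatorname{tr}(F_{i_1}F_{i_2}^\top\cdots F_{i_{2p-1}}F_{i_{2p}}^\top)$, and let $m_0=\mathbb E\operatorname{tr}(F_1F_1^\top)^p$. Wick's formula expresses $m_0$ as a sum of nonnegative terms indexed by pairings, and $m(\mathbf i)$ as a subsum. So $0\le m(\mathbf i)\le m_0$. Since $\sum_iF_i$ has the law of $\sqrt kF_1$, we also have $\sum_{\mathbf i}m(\mathbf i)=k^pm_0$. Thus
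$$\mathbb E\operatorname{tr}(\Xi'\Xi'^\top)^p=\sum_{\mathbf i}m(\mathbf i)^2\le k^pm_0^2 .$$
Take $p=d$. Gaussian concentration gives $m_0\le d\,\mathbb E\|F_1\|_2^{2d}\le(Cd)^d$. Hence $\mathbb E\|\Xi'\|_2\le\sqrt k\,m_0^{1/d}\le Cd\sqrt k$. ∎

## Appendix C. Proof of Theorem 4

### C.1 The low-degree bound

Put $\lambda^2=1/(1+\sigma^2)\le1/(\zeta r)$, and let $\mathsf h_j$ be the orthonormal Hermite polynomials. Given $\Theta$, Mehler's formula expresses the likelihood ratio of one sample of user $i$ as
$$\sum_{j\ge0}\lambda^j\,\mathsf h_j(\lambda y)\,\mathsf h_j(\langle G,\Theta_i\rangle).$$
Its $j$-th term lies in the Gaussian chaos of order $2j$.

Let $\mathsf L$ be the projection of $d\mathbb P_N/d\mathbb Q_N$ onto polynomials of degree at most $D$ in $L^2(\mathbb Q_N)$. By Cauchy–Schwarz, it suffices to show $\|\mathsf L-1\|\le C\vartheta$.

Take an independent spike with parameters $(s',u',v')$, and put $\phi=\langle u,u'\rangle\langle v,v'\rangle$. Then $\langle\Theta_i,\Theta_i'\rangle=s_is_i'\phi$. Hermite orthogonality gives
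$$\|\mathsf L-1\|^2=\sum_{1\le t\le D/2}\lambda^{2t}\,\mathbb E[\phi^t]\;\mathbb E[c_t],\tag{8}$$
where $c_t$ is the coefficient of $x^t$ in $\prod_i(1-s_is_i'x)^{-N}$. The moments of the sphere give $\mathbb E\phi^t=0$ for odd $t$, and $\mathbb E\phi^t\le(t/d)^t$ for even $t$.

Let $S=\sum_is_is_i'$. For complex $|x|\le1/2$ we have $|\log(1-x)+x|\le|x|^2$. So the product has modulus at most $\exp(N|S||x|+kN|x|^2)$. Put $K_t=N|S|+\sqrt{kNt}+2t$. Cauchy's estimate on the circle of radius $t/K_t$ yields
$$|c_t|\le(e^2K_t/t)^t.$$

Without the conditioning on the signs, $S$ is a sum of independent signs of mean $1/g^2$. Hoeffding's inequality then gives $(\mathbb E|S|^t)^{1/t}\le k/g^2+C\sqrt{kt}$. Each conditioning event has probability at least $3/4$: it is certain if $g=1$, and otherwise Chebyshev's inequality bounds its complement by $4g^2/k\le1/4$. Conditioning therefore multiplies $\mathbb EK_t^t$ by at most $2$.

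The $t$-th term of (8) is thus at most
$$2\Big(\frac{C\lambda^2(kN/g^2+N\sqrt{kt}+t)}{d}\Big)^t\le2(C\vartheta)^t .$$
Summing over even $t\ge2$ gives $\|\mathsf L-1\|^2\le C\vartheta^2$. ∎

### C.2 From estimation to testing

**The test.** Given $2N$ samples per user, draw independent spikes $\Theta^{(2)},\dots,\Theta^{(r)}$. Add $\sum_{l\ge2}\langle G,\Theta_i^{(l)}\rangle$ to each of the first $N$ labels of user $i$. Run the estimator on these samples, and project each output $\hat X_i$ onto the Frobenius ball of radius $2\sqrt r$. On the remaining, unmodified samples compute
$$\mathsf S=\frac1{kN}\sum_{i,j}y^i_j\langle G^i_j,\hat X_i\rangle ,$$
and decide for $\mathbb P_{2N}$ if $\mathsf S\ge1/4$.

**The estimate correlates with the hidden spike.** Under $\mathbb P_{2N}$, call the hidden spike $\Theta^{(1)}$. The estimator then receives exactly a sample from the hard ensemble $M=\sum_l\Theta^{(l)}$. Define
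$$\chi_l=\frac1k\sum_i\langle\Theta_i^{(l)},\hat X_i\rangle .$$
Let $\mathcal G$ be the event that (2) holds and the estimator succeeds. It has probability at least $0.98$.

On $\mathcal G$, the ball contains every $M_i$, so $|\hat X-M|_2^2\le(1+16)\cdot10^{-4}r$. By (2), every matrix $F$ satisfies
$$\sum_l\langle\Theta_i^{(l)},F\rangle^2\le\|U^\top FV\|_F^2\le2\|F\|_F^2 .$$
By (2) and Cauchy–Schwarz,
$$\langle\Theta_i^{(l)},M_i\rangle\ge1-\|U^\top U-I\|_2\|V^\top V-I\|_2\ge0.95 .$$
Each $l$ with $\chi_l<1/2$ therefore contributes at least $0.45^2$ to
$$\sum_l\Big(\frac1k\sum_i\langle\Theta_i^{(l)},\hat X_i-M_i\rangle\Big)^2\le34\cdot10^{-4}r .$$
So there are at most $0.02r$ such indices. The joint law of the spikes, $\hat X$ and $\mathcal G$ is invariant under permuting the spikes. Hence $\chi_1\ge1/2$ with probability at least $0.96$.

**Error of the test.** Condition on the spikes and on $\hat X$. The mean of $\mathsf S$ is $\chi_1$ under $\mathbb P_{2N}$ and $0$ under $\mathbb Q_{2N}$. Under either law, its variance is at most
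$$\frac{2(1+\sigma^2)\cdot4r}{kN}\le\frac{16r^2}{kN}.$$
For $kN\ge Cr^2$, Chebyshev's inequality bounds the probability of a deviation of $1/4$ by $0.01$. The two error probabilities sum to at most $0.06$. ∎
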